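\documentclass[10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{mathpazo}

\newcommand{\rf}{\mathrm{ref}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\PG}{\mathcal{P}_G}
\newcommand{\KL}{\mathrm{KL}}

\title{{\bf Where Does GRPO Stop?\\ A Short Proof of the Fixed-Point Equation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this note, we give an elementary proof of the equation of \citet{vy} for the stationary policies of Group Relative Policy Optimisation (GRPO). The equation says that a policy equals the reference policy plus a correction proportional to the advantages. Advantages sum to zero, so both sides have total mass one, whatever the policy. If the two sides differ, then one output has too much probability and another has too little, and moving mass from the first to the second increases the objective.

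The proof uses one derivative of a function of one variable, and no Lagrange multipliers or Karush--Kuhn--Tucker conditions. It covers all group sizes, stochastic rewards and clipping. It also shows that a stationary policy has the same support as the reference policy, a fact that the original derivation uses without proof. The closed forms for binary questions follow by substitution.
\end{abstract}

\section{Introduction}

GRPO is a reinforcement learning algorithm for language models, introduced by \citet{shao}. It balances a reward signal against a penalty for leaving a reference policy. \citet{vy} determined the compromise that results. At a stationary policy, the reference probability of each output is multiplied by $1/(1-x)$, where $x$ is the expected advantage of that output divided by the regularisation constant. This is their main result, and our purpose is to give it a simpler proof.

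\paragraph{Group Relative Policy Optimisation (GRPO)} We fix a context and omit it from the notation. The old policy $\pi$ generates independent outputs $o_1,\ldots,o_G$, where $G\geq 2$, and these receive rewards $r_1,\ldots,r_G$. The advantages are
$$
A_i=\frac{r_i-\bar r}{s},\qquad \bar r=\frac1G\sum_{j=1}^G r_j,\qquad s^2=\frac1G\sum_{j=1}^G(r_j-\bar r)^2,
$$
with $A_i=0$ if $s=0$. Given a reference policy $\pi_\rf$ and a constant $\beta>0$, a candidate policy $p$ is scored by
\begin{equation}
\J(p;\pi)=\E\left[\frac1G\sum_{i=1}^G\left(\frac{p(o_i)}{\pi(o_i)}A_i-\beta\,\varphi\!\left(\frac{\pi_\rf(o_i)}{p(o_i)}\right)\right)\right],
\qquad \varphi(z)=z-\log z-1,
\label{equ:J}
\end{equation}
where $\varphi(\infty)=\infty$. A policy $\pi$ is \emph{stationary} if $p=\pi$ maximises $\J(p;\pi)$. These are the definitions of \citet[Equation~(1) and Section~1.3]{vy}, who leave out clipping in their analysis. Clipping modifies the $i$-th term only when $p(o_i)/\pi(o_i)$ lies outside $[1-\epsilon,1+\epsilon]$, for a fixed $\epsilon>0$.

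\subsection{Related work}

We describe the two routes to the form of the stationary policy that we know of, and then the sources of the ideas used here.

\paragraph{The Karush--Kuhn--Tucker (KKT) conditions} \citet[Appendix~A]{vy} treat stationarity as a nonlinear programme, with one multiplier for each output and one for the total mass. Complementary slackness removes the former on the support of $\pi$, and the latter is found by summing the resulting equations. Since those equations are available only on the support of $\pi$, the last step requires this support to have reference probability one. Their closed forms for binary questions are derived separately, by writing out and differentiating the objective in each case.

\paragraph{Reverse KL regularisation} \citet{tang} show that the expected on-policy gradient of the penalty is that of the reverse Kullback--Leibler divergence $\KL(\pi_\rf\,\|\,p)$, an observation also made by \citet{vy}. For a fixed reward $r$, they then appeal to the solution $\beta\pi_\rf(o)/(\lambda-r(o))$ of the problem regularised by this divergence, studied by \citet{grill}. Here $\lambda$ is a dual variable, determined by normalisation. \citet{mroueh} studies GRPO with binary rewards and the exact divergence $\KL(p\,\|\,\pi_\rf)$, which leads to a different, exponential, fixed-point equation.

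\paragraph{Origins of the ingredients} The derivative that we use is the gradient coefficient of GRPO in \citet{shao}, and it appears in both of the routes above. Moving mass between two coordinates is the classical exchange argument of resource allocation, which underlies Gibbs' lemma \citep{danskin}. It is well known that group advantages sum to zero; \citet{gvpo}, for example, use zero-sum weights to cancel a partition function in a different algorithm. That clipping is inactive at a fixed point is also known \citep{vy,gao}. What we add is to use the zero sum at the outset, to obtain a vector of total mass one with which $\pi$ can be compared. The exchange argument then needs only signs, and there is no unknown constant to solve for.

\subsection{Summary of our findings}

\begin{itemize}
\item We prove the fixed-point equation by one transfer of probability between two outputs. The proof uses no optimality theorem, multiplier or auxiliary optimisation problem, and the same transfer deals with outputs of probability zero.

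\item The hypothesis is weaker than the original one, as we need only that no transfer gains to first order. The conclusion is stronger, as the equation holds at every output, whereas the original statement allows the alternative $\pi(o)=0$. In this form the converse also holds.

\item The two closed forms for binary questions follow from the general equation with no further differentiation. The argument also applies to the direct KL penalty and to shift-only normalisation.
\end{itemize}

\subsection{Additional assumptions}

As in \citet{vy}, each context is optimised separately, and policies range over the distributions on the support $O$ of $\pi_\rf$. Thus $\pi_\rf(o)>0$ for all $o\in O$. The set $O$ is finite or countable, and we consider policies for which $\J(\pi;\pi)$ is finite, which is automatic for finite $O$. Rewards may be stochastic: each output has a reward distribution, and the pairs $(o_i,r_i)$ are independent and identically distributed.

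\section{The alignment objective of the GRPO algorithm}

We record one fact about the reward term and one about the penalty, and then state the result.

\subsection{The reward preference model}

Let $\PG(o)$ be the expectation of $A_1$ when the first output is $o$ and the others are drawn from $\pi$. This is the group-relative preference, written $\PG(o\mid\pi(\cdot\mid q),q)$ in \citet{vy}. The advantages $A_1,\ldots,A_G$ are bounded by $\sqrt G$ in absolute value, have the same distribution, and sum to zero. Hence, for every policy $\pi$,
\begin{equation}
\sum_{o\in O}\pi(o)\PG(o)=\E[A_1]=0.
\label{equ:zero}
\end{equation}

\paragraph{Groups of size two} Here $A_1=\mathrm{sign}(r_1-r_2)$, so
\begin{equation}
\mathcal{P}_2(o)=\mathbb{P}[r_1>r_2\mid o_1=o]-\mathbb{P}[r_1<r_2\mid o_1=o].
\label{equ:P2}
\end{equation}

\paragraph{The limit of large group size} Following \citet{vy}, we define the case $G=\infty$ by replacing $\bar r$ and $s$ with the mean $m$ and the standard deviation $\sigma$ of the reward under $\pi$, both assumed finite. The objective is then the expectation of a single term of (\ref{equ:J}). If $r(o)$ denotes the expected reward of $o$, then
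\begin{equation}
\mathcal{P}_\infty(o)=\frac{r(o)-m}{\sigma},
\label{equ:Pinf}
\end{equation}
read as zero if $\sigma=0$. Equation~(\ref{equ:zero}) still holds, so this case needs no separate treatment.

\subsection{The reference-policy divergence penalty}

An output with $\pi(o)>0$ and candidate probability $x$ contributes $\pi(o)\varphi(\pi_\rf(o)/x)$ to the expected penalty. Since $\varphi(c/x)$ has derivative $1/x-c/x^2$,
\begin{equation}
\frac{d}{dx}\,\pi(o)\,\varphi\!\left(\frac{\pi_\rf(o)}{x}\right)\bigg|_{x=\pi(o)}=1-\frac{\pi_\rf(o)}{\pi(o)}.
\label{equ:pen}
\end{equation}
Apart from the constant $1$, this is the derivative of $\KL(\pi_\rf\,\|\,p)$ in $p(o)$ at $p=\pi$, which is the known link with the reverse KL divergence.

\subsection{The alignment objective and stationary policies}
\label{sec:main}

A \emph{transfer} changes the candidate $p=\pi$ by moving a small mass $t\geq0$ from an output $v$ with $\pi(v)>0$ to another output $u$. The old policy stays fixed. We call the transfer \emph{improving} if the objective has a positive right derivative in $t$ at $t=0$. A stationary policy has no improving transfer, and neither does a policy that is only a local maximiser. The main result is as follows.

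\medskip
\noindent{\it For every $G\in\{2,3,\ldots,\infty\}$, with or without clipping, a policy $\pi$ has no improving transfer if and only if
\begin{equation}
\pi(o)=\pi_\rf(o)+\frac1\beta\,\pi(o)\PG(o)\qquad\hbox{for all } o\in O.
\label{equ:add}
\end{equation}
In particular, every stationary policy is positive on $O$ and satisfies
\begin{equation}
\left(1-\frac{\PG(o)-\E_{o'\sim\pi}[\PG(o')]}{\beta}\right)\pi(o)=\pi_\rf(o)\qquad\hbox{for all } o\in O.
\label{equ:main}
\end{equation}}

\noindent Appendix~\ref{sec:proof} gives the proof, which rests only on (\ref{equ:zero}) and (\ref{equ:pen}).

Equation~(\ref{equ:main}) is Equation~(11) of \citet{vy}. The expectation in it is zero by (\ref{equ:zero}), so it states that
$$
\PG(o)<\beta\qquad\hbox{and}\qquad \pi(o)=\frac{\pi_\rf(o)}{1-\PG(o)/\beta}.
$$
Substituting (\ref{equ:P2}) and (\ref{equ:Pinf}) gives their Equations~(12) and (13), for pairs and for large groups.

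\paragraph{Outputs of probability zero} In their derivation, \citet{vy} rewrite the reward term of (\ref{equ:J}) as $\sum_{o\in O}p(o)\PG(o)$. If $\pi$ is positive on $O$, the two forms are identical, and our result applies to both. Otherwise, the rewritten form also scores outputs that GRPO never samples, and it is a different objective. It can have maximisers $p=\pi$ that violate (\ref{equ:main}) even on their own support; see Appendix~\ref{sec:examples}. Indeed, summing (\ref{equ:main}) over the support of $\pi$ shows that it can hold there only if that support is all of $O$. Thus we prove the result without restriction for the GRPO objective, and for the rewritten objective in every case in which it is true.

\paragraph{The meaning of the converse} A solution of (\ref{equ:add}) is stationary to first order, but it need not be a maximiser, because $\J(\cdot\,;\pi)$ is not concave in general. Appendix~\ref{sec:examples} gives an example. This is the reason for stating the equivalence in terms of transfers.

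\subsubsection{Binary questions}

Let $O=\{a,b\}$, let $\pi$ be a stationary policy or any other solution of (\ref{equ:add}), and write $x=\pi(a)$ and $\rho=\pi_\rf(a)$. We recover Equations~(14) and (15) of \citet{vy}. The substitutions are carried out in Appendix~\ref{sec:binary}.

\paragraph{Groups of size two} Let $\gamma=\E[\mathrm{sign}(r_1-r_2)\mid o_1=a,\,o_2=b]$ be the confidence margin of $a$ over $b$. If $\gamma>0$, then
\begin{equation}
x=\frac12\left(1-\frac\beta\gamma+\sqrt{\left(1-\frac\beta\gamma\right)^2+4\frac\beta\gamma\rho}\right)\ \geq\ \max\left\{1-\frac\beta\gamma,\ \rho\right\}.
\label{equ:bin2}
\end{equation}

\paragraph{The limit of large group size} Take the rewards to be deterministic, as in the variance calculation of \citet[Appendix~B.1]{vy}. If $r(a)>r(b)$, then
\begin{equation}
x=\frac{2\beta^2\rho+1+\sqrt{1+4\beta^2\rho(1-\rho)}}{2(1+\beta^2)}\ \geq\ \max\left\{\frac1{1+\beta^2},\ \rho\right\}.
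\label{equ:bininf}
\end{equation}
For both group sizes, a tie between the answers gives $x=\rho$.

\section{Extensions}

The stationary policies of the two variants considered by \citet{vy} can be found in the same way. In this section, $O$ is finite.

\paragraph{Using the direct KL divergence penalty} Multiply the $i$-th penalty term in (\ref{equ:J}) by the importance weight $p(o_i)/\pi(o_i)$. Every stationary policy is then a logarithmic pool:
\begin{equation}
\pi(o)=\frac1Z\,\pi_\rf(o)\,e^{\PG(o)/\beta},\qquad Z=\sum_{o'\in O}\pi_\rf(o')\,e^{\PG(o')/\beta}.
\label{equ:direct}
\end{equation}
The proof is in Appendix~\ref{sec:direct}.

\paragraph{Shift-only normalisation} Let $A_i=r_i-\bar r$, with integrable rewards of mean $m$ under $\pi$. Then $\PG(o)=(1-1/G)(r(o)-m)$, which satisfies (\ref{equ:zero}). The result of Section~\ref{sec:main} and its proof therefore apply unchanged.

\appendix

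\section{Stationary policies}

\subsection{Proof of the main result}
\label{sec:proof}

Let $\nu(o)=\pi_\rf(o)+\pi(o)\PG(o)/\beta$ be the right-hand side of (\ref{equ:add}). By (\ref{equ:zero}), $\sum_o\nu(o)=1$.

The $G$ terms of (\ref{equ:J}) have the same expectation, so conditioning the first of them on $o_1$ gives
$$
\J(p;\pi)=\sum_{o:\,\pi(o)>0}\left(p(o)\PG(o)-\beta\,\pi(o)\,\varphi\!\left(\frac{\pi_\rf(o)}{p(o)}\right)\right).
$$
Let $d(o)$ be the slope of this sum in the coordinate $p(o)$, at $p=\pi$. If $\pi(o)=0$, that coordinate does not occur, and $d(o)=0$. Otherwise, by (\ref{equ:pen}),
$$
d(o)=\PG(o)-\beta\left(1-\frac{\pi_\rf(o)}{\pi(o)}\right)=\beta\,\frac{\nu(o)-\pi(o)}{\pi(o)}.
$$

Suppose that $\pi\neq\nu$. Both sum to one, so there are outputs $u$ and $v$ with $\pi(u)<\nu(u)$ and $\pi(v)>\nu(v)$. We have $\pi(v)>0$, since $\pi(v)=0$ would give $\nu(v)=\pi_\rf(v)>\pi(v)$. Hence $d(v)<0\leq d(u)$, and the transfer from $v$ to $u$ increases the objective at the rate $d(u)-d(v)>0$. If instead $\pi=\nu$, all slopes are zero and no transfer is improving. This proves the equivalence. It also holds with clipping, because a small enough transfer keeps all the ratios $p(o_i)/\pi(o_i)$ in $[1-\epsilon,1+\epsilon]$.

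Finally, (\ref{equ:add}) excludes $\pi(o)=0$, and by (\ref{equ:zero}) it rearranges to (\ref{equ:main}). \qed

\subsection{Two examples}
\label{sec:examples}

These examples support the two remarks in Section~\ref{sec:main} and are not used in any proof. In both, $O=\{a,b\}$, $G=2$, $\beta=1$, and the rewards are deterministic with $r(a)>r(b)$. We write $y=p(a)$.

\paragraph{Outputs of probability zero} Let $\pi_\rf(a)=1/2$ and $\pi(a)=1$, so that $\mathcal{P}_2(a)=0$ and $\mathcal{P}_2(b)=-1$. The rewritten objective is $-(1-y)-\varphi(1/(2y))$, whose derivative is $\frac12+\frac12(1/y-1)^2>0$. It is therefore maximised at $p=\pi$, although (\ref{equ:main}) at $a$ would read $1=1/2$. The GRPO objective (\ref{equ:J}) equals $-\varphi(1/(2y))$ and is maximised at $y=1/2$, so $\pi$ is not stationary for GRPO.

\paragraph{A solution that is not a maximiser} Let $\pi_\rf(a)=1/100$ and $\pi(a)=1/10$. Then $\mathcal{P}_2(a)=9/10$ and $\mathcal{P}_2(b)=-1/10$, so (\ref{equ:add}) holds. The second derivative of the objective in $y$ at $p=\pi$ is
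$$
\sum_{o\in O}\frac{\pi(o)-2\pi_\rf(o)}{\pi(o)^2}=8-\frac43>0,
$$
so $\pi$ is a strict local minimiser of $\J(\cdot\,;\pi)$.

\subsection{Using the direct KL divergence penalty}
\label{sec:direct}

An output with $\pi(o)>0$ now contributes $p(o)\varphi(\pi_\rf(o)/p(o))$ to the expected penalty. Since $x\varphi(c/x)$ has derivative $\log(x/c)$, its slope is $d(o)=\PG(o)-\beta\log(\pi(o)/\pi_\rf(o))$. The other outputs again have slope zero.

Let $\pi$ be stationary. By (\ref{equ:zero}), $\sum_o\pi(o)d(o)=-\beta\,\KL(\pi\,\|\,\pi_\rf)$. If $\pi(u)=0$ for some $u$, then $\pi\neq\pi_\rf$ and this sum is negative. Some $v$ in the support of $\pi$ then has $d(v)<0=d(u)$, which gives an improving transfer. Hence $\pi$ is positive on $O$. Writing $\nu$ for the distribution on the right-hand side of (\ref{equ:direct}), we have $d(o)=\beta\log Z+\beta\log(\nu(o)/\pi(o))$. If $\pi\neq\nu$, the outputs $u$ and $v$ chosen as in Appendix~\ref{sec:proof} satisfy $d(v)<\beta\log Z<d(u)$, which again gives an improving transfer. Therefore $\pi=\nu$. \qed

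\section{Binary questions}
\label{sec:binary}

Since $\pi$ and $\pi_\rf$ are positive on $O$, both $x$ and $\rho$ lie in $(0,1)$. Equation~(\ref{equ:add}) at the output $a$ reads
$$
\beta(x-\rho)=x\,\PG(a).
$$

\paragraph{Groups of size two} In (\ref{equ:P2}), the event $o_2=a$ contributes zero by symmetry, so $\mathcal{P}_2(a)=(1-x)\gamma$ and
$$
\beta(x-\rho)=\gamma\,x(1-x).
$$
If $\gamma=0$, then $x=\rho$. If $\gamma>0$, then $x>\rho$ and $x^2-(1-\beta/\gamma)x-\beta\rho/\gamma=0$. The roots have a negative product, so $x$ is the larger one, as stated in (\ref{equ:bin2}). They sum to $1-\beta/\gamma$, so $x>1-\beta/\gamma$.

\paragraph{The limit of large group size} Let $\Delta=r(a)-r(b)$. If $\Delta=0$, then $\mathcal{P}_\infty(a)=0$ and $x=\rho$. If $\Delta>0$, then $r(a)-m=(1-x)\Delta$ and $\sigma=\Delta\sqrt{x(1-x)}$, so
$$
\beta(x-\rho)=\sqrt{x(1-x)}.
$$
Thus $x>\rho$, and $x$ is a root of
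$$
\beta^2(y-\rho)^2-y(1-y)=(1+\beta^2)y^2-(2\beta^2\rho+1)y+\beta^2\rho^2.
$$
This quadratic is negative at $y=\rho$, so $x$ is its larger root, as stated in (\ref{equ:bininf}). The numerator in (\ref{equ:bininf}) is at least $2$, which gives the remaining bound. \qed

\end{document}
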